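\documentclass[12pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=2.4cm]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\pred}{\mathrm{pred}}

\title{A Short Proof of the Lower Predictive Bound\\ for Contaminated Bayesian Random Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give an elementary proof of the main theorem of Caprio, Papagiannouli, Chau, and Mukherjee on Bayesian random feature (RF) regression with an $\epsilon$-contaminated prior and an $\eta$-contaminated likelihood. The theorem says that the lower posterior predictive density is at most $1-\eta$ times the classical one. Its original proof evaluates a supremum over priors and an infimum over posteriors by Choquet integration. We show that it suffices to test the supremum at the classical prior and the infimum at the classical posterior. The resulting proof takes three lines of inequalities and needs no auxiliary result. It also allows the likelihood contamination to be unbounded and to depend on the weights. Separately, we recover the exact lower predictive density and the companion bound for the upper one, again without the theory of capacities.
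\end{abstract}

\section{Introduction}\label{sec:intro}

Random feature (RF) regression fits a linear model to a fixed, randomly drawn family of nonlinear functions of the input \citep{rahimi}. Originally a device for approximating kernel machines, it is also one of the models in which double descent can be analyzed exactly \citep{mei}. When the weights and the noise are Gaussian, it has a Gaussian posterior predictive distribution, whose high-dimensional behavior was studied by \citet{baek}.

Such a predictive distribution is only as trustworthy as the prior and likelihood behind it. Robust Bayesian analysis examines this dependence by mixing a baseline distribution with a fraction of an arbitrary one \citep{berger,walley}. \citet{source} apply this construction to both the prior and the likelihood of the RF model, at levels $\epsilon$ and $\eta$, and update by a pessimistic form of Bayes' rule. Their main result (Theorem~3 there) compares the lower posterior predictive density with the classical one,
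\begin{equation}\label{eq:goal}
\underline{\ell}_\pred\le(1-\eta)\,\ell_\pred .
\end{equation}
Their bounds for imprecise highest density regions and for the lower predictive variance are deduced from it.

The only earlier proof of \eqref{eq:goal} that we know of is the original one, which computes the left-hand side. It uses $2$-alternation of the upper prior to express the normalizing constant as a Choquet integral, and evaluates that integral with an extremal contamination for each level set. It then invokes $2$-monotonicity of the lower posterior and evaluates a second Choquet integral. The inequality appears at the last step, when two nonnegative terms are dropped from a denominator. This suggests the following question.

\emph{Can the bound be proved without computing either integral?}

\textbf{Our approach: testing at the baseline.} The normalizing constant is a supremum over priors, so the classical prior bounds it from below. This estimate already shows that the classical posterior is an admissible posterior. The lower predictive density is an infimum over admissible posteriors, so the classical posterior bounds it from above, and that bound is \eqref{eq:goal}.

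\textbf{Relation to earlier arguments.} The ingredients are familiar. Bounding the parts of a Bayes ratio separately is standard for sets of priors \citep{wasserman}, and it opens the proof of \citet[Theorem~1]{novel}, where the likelihood also varies. Closest to our argument are two passages of \citet{source} themselves. They remark that pessimistic updating lies below Walley's generalized Bayes rule. They also finish the proof of their Corollary~3.1 by comparing the upper posterior pointwise with the classical one, after a further Choquet computation. Our observation is that the comparison needed for \eqref{eq:goal} is available without such a computation, and that nothing else is required.

\textbf{Contributions.}
\begin{itemize}
\item We prove \eqref{eq:goal} directly from the definitions, for all $\epsilon,\eta\in[0,1]$, without the restriction to a fixed bounded likelihood contamination made in the original proof.
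\item We show that the exact formula found in the course of that proof, and the bound for the upper predictive density, also have short elementary derivations. Neither is used to prove \eqref{eq:goal}.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:model} fixes the notation for the Bayesian RF model. Section~\ref{sec:main} defines the contaminated model and states the theorem. Section~\ref{sec:further} contains the two complementary results, and Section~\ref{sec:conclusion} closes the paper. All three proofs are in Appendix~\ref{app:proofs}.

\section{The Bayesian Random Feature Model}\label{sec:model}

Fix training inputs $\x_1,\dots,\x_n\in\R^d$, responses $\y\in\R^n$, a test input $\tilde{\x}\in\R^d$, feature directions $\bt_1,\dots,\bt_N\in\R^d$, and an activation $\sigma:\R\to\R$. We condition on these throughout, so the way they were sampled is immaterial. Put
\[
\z(\x)\coloneqq\Big(\sigma\big(\langle\x,\bt_j\rangle/\sqrt d\big)\Big)_{j=1}^N\in\R^N ,
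\]
and let $\Phi$ be the $n\times N$ matrix with rows $\z(\x_i)^\top$. The weights $\ba\in\R^N$, the training responses, and the test response are modeled as
\[
\ba\sim\N(0,v\mathbf I_N),\qquad
\y\mid\ba\sim\N(\Phi\ba,\phi^{-1}\mathbf I_n),\qquad
\tilde y\mid\ba,\y\sim\N\big(\langle\z(\tilde{\x}),\ba\rangle,\phi^{-1}\big).
\]
Here $v,\phi>0$ are arbitrary; \citet{source} tie $v$ to the ridge penalty. We write $P^\N$ for the prior, and $p^\N(\ba)$, $\ell^\N_{\ba}(\y)$, $\ell^\N_{\ba}(\tilde y)$ for the three densities. The marginal likelihood and the density of the \emph{classical posterior} $\Pi$ are
\[
Z\coloneqq\int\ell^\N_{\ba}(\y)\,P^\N(\dd\ba)\in(0,\infty),
\qquad
\pi(\ba)\coloneqq\frac{p^\N(\ba)\,\ell^\N_{\ba}(\y)}{Z}.
\]
The \emph{classical posterior predictive density} is
\begin{equation}\label{eq:classical}
\ell_\pred(\tilde y)\coloneqq\int\ell^\N_{\ba}(\tilde y)\,\Pi(\dd\ba).
\end{equation}
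This is the Normal density denoted by $\N(\hat f(\tilde{\x}),s^2(\tilde{\x}))$ in \citet{source}. We will not need its mean or variance.

\section{Bounding the Lower Predictive Density}\label{sec:main}

We now recall the contaminated model. Let $\Delta^{\mathrm{fa}}$ be the set of finitely additive probabilities on the Borel sets of $\R^N$.\footnote{The integral of a nonnegative Borel function against $P\in\Delta^{\mathrm{fa}}$ is the supremum of the integrals of the simple functions below it. For countably additive $P$, this is the Lebesgue integral.} For $\epsilon,\eta\in[0,1]$, the set of priors is
\[
\mathcal P_\epsilon\coloneqq\{(1-\epsilon)P^\N+\epsilon Q: Q\in\Delta^{\mathrm{fa}}\}.
\]
The lower prior density and the lower and upper likelihoods are
\begin{equation}\label{eq:envelopes}
\underline p\coloneqq(1-\epsilon)p^\N,\qquad
\underline\ell_{\ba}\coloneqq(1-\eta)\ell^\N_{\ba},\qquad
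\overline\ell_{\ba}(\y)\coloneqq(1-\eta)\ell^\N_{\ba}(\y)+\eta h(\ba),
\end{equation}
where the middle formula applies to both $\y$ and $\tilde y$. In \citet{source}, $h$ is a constant, namely the value at $\y$ of a fixed bounded spike density. We allow any Borel function $h:\R^N\to[0,\infty)$.

The next definition collects the formulas by which \citet{source} specify the update and the lower predictive density in the proof of their Theorem~3.

\begin{definition}[Pessimistic Posterior and Lower Predictive Density]\label{def:lower}
The lower posterior density is\footnote{We read the ratio as $0$ if its numerator vanishes or if $D=\infty$.}
\begin{equation}\label{eq:update}
\underline\pi(\ba)\coloneqq\frac{\underline p(\ba)\,\underline\ell_{\ba}(\y)}{D},
\qquad
D\coloneqq\sup_{P\in\mathcal P_\epsilon}\int\overline\ell_{\ba}(\y)\,P(\dd\ba).
\end{equation}
The lower posterior is given by $\underline\Pi(A)\coloneqq\int_A\underline\pi(\ba)\,\dd\ba$ for Borel $A\ne\R^N$, and $\underline\Pi(\R^N)\coloneqq1$. Its core is
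\[
\M(\underline\Pi)\coloneqq\{P\in\Delta^{\mathrm{fa}}:P(A)\ge\underline\Pi(A)\text{ for all Borel }A\}.
\]
The lower posterior predictive density is
\begin{equation}\label{eq:lower}
\underline\ell_\pred(\tilde y)\coloneqq\inf_{P\in\M(\underline\Pi)}\int\underline\ell_{\ba}(\tilde y)\,P(\dd\ba).
\end{equation}
\end{definition}

For constant $h$, the following is Theorem~3 of \citet{source}.

\begin{theorem}[Dominating the Lower Predictive Density]\label{thm:main}
For all $\epsilon,\eta\in[0,1]$ and all $\tilde y\in\R$,
\[
\underline\ell_\pred(\tilde y)\le(1-\eta)\,\ell_\pred(\tilde y).
\]
\end{theorem}

\paragraph{Intuition for the factor $1-\eta$.}
The likelihood is discounted by $1-\eta$ once for the training data and once for the test response. The first discount cancels, because $D\ge(1-\eta)Z$. Hence $\underline\pi\le\pi$, which makes $\Pi$ a competitor in \eqref{eq:lower}. The second discount is the one that appears in the theorem.

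\begin{remark}[On the Choice of Conventions]
\citet{source} sometimes restrict the contaminations to absolutely continuous ones. Our proof is unaffected, since it integrates only against the Gaussian measures $P^\N$ and $\Pi$. They also write the lower predictive density as $\int\underline\ell_{\ba}(\tilde y)\,\underline\pi(\ba)\,\dd\ba$. The bound holds for this expression too: multiply the inequality $\underline\pi\le\pi$, established in \eqref{eq:step2}, by $\underline\ell_{\ba}(\tilde y)$ and integrate.
\end{remark}

\section{Recovering the Exact Formula and the Upper Bound}\label{sec:further}

The original proof yields a formula for $\underline\ell_\pred$ along the way. A reader who wants that formula can also do without Choquet integrals. The core $\M(\underline\Pi)$ is itself a contamination set, and lower expectations over such sets have a well-known closed form \citep[Section~2.9.2]{walley}, which we rederive in the proof. For the analogous stability of contamination models under conditioning on events, see \citet{pelessoni}.

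\begin{proposition}[Evaluating the Lower Predictive Density]\label{prop:exact}
Let $\eta<1$ and $\kappa\coloneqq(1-\epsilon)(1-\eta)Z/D$. Then $0\le\kappa\le1-\epsilon$, and
\[
\underline\ell_\pred=
\begin{cases}
\kappa(1-\eta)\,\ell_\pred & \text{if }\z(\tilde{\x})\ne0,\\
(1-\eta)\,\ell_\pred & \text{if }\z(\tilde{\x})=0.
\end{cases}
\]
If $h$ is constant, then
\begin{equation}\label{eq:D}
D=(1-\eta)\Big[(1-\epsilon)Z+\epsilon\sup_{\ba}\ell^\N_{\ba}(\y)\Big]+\eta h .
\end{equation}
\end{proposition}

\begin{remark}[On Vanishing Test Features]
The first case, together with \eqref{eq:D}, is the formula of \citet{source}. Their derivation takes the superlevel sets of $\ba\mapsto\underline\ell_{\ba}(\tilde y)$ at positive levels to be proper subsets of $\R^N$. This excludes the second case, in which that function is a positive constant. The second case does occur, for instance with the ReLU activation when $\langle\tilde{\x},\bt_j\rangle\le0$ for every $j$. The proof of Theorem~\ref{thm:main} covers both cases at once.
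\end{remark}

We turn to the upper predictive density. Let $\epsilon,\eta<1$, let $\overline p$ be a nonnegative Borel function serving as upper prior density, and let $u$ be a probability density on $\R$. Following the proof of Corollary~3.1 in \citet{source}, set
\[
\overline\pi(\ba)\coloneqq\frac{\overline p(\ba)\,\overline\ell_{\ba}(\y)}{D'},
\qquad
D'\coloneqq\inf_{P\in\mathcal P_\epsilon}\int\underline\ell_{\ba}(\y)\,P(\dd\ba),
\]
and
\[
\overline\ell_\pred(\tilde y)\coloneqq\int\big[(1-\eta)\ell^\N_{\ba}(\tilde y)+\eta u(\tilde y)\big]\,\overline\pi(\ba)\,\dd\ba .
\]
We state their corollary with explicit conditions on $\overline p$. Condition (i) holds whenever the baseline density is among those that $\overline p$ majorizes.

\begin{proposition}[Bounding the Upper Predictive Density from Below]\label{prop:upper}
Suppose that either \textup{(i)} $\overline p\ge p^\N$, or \textup{(ii)} $\overline p\ge(1-\epsilon)p^\N$ and $\Phi\ne0$. Then, for all $\tilde y\in\R$,
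\[
\overline\ell_\pred(\tilde y)\ge(1-\eta)\,\ell_\pred(\tilde y)+\eta u(\tilde y).
\]
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

The lower predictive bound of \citet{source} holds because pessimistic updating never excludes the classical posterior. Proving this takes one evaluation at the classical prior, and no property of capacities. Gaussianity and the form of the features enter the proof only through the condition $0<Z<\infty$. The same three inequalities therefore apply to any Bayesian model, specified by densities, whose marginal likelihood is positive and finite.

\appendix

\section{Proofs of the Results}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The choice $Q=P^\N$ shows that $P^\N\in\mathcal P_\epsilon$. Since $h\ge0$, it follows that
\begin{equation}\label{eq:step1}
D\ge\int\overline\ell_{\ba}(\y)\,P^\N(\dd\ba)\ge(1-\eta)Z .
\end{equation}
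The numerator in \eqref{eq:update} equals $(1-\epsilon)(1-\eta)Z\,\pi(\ba)$, so \eqref{eq:step1} gives
\begin{equation}\label{eq:step2}
\underline\pi\le(1-\epsilon)\,\pi\le\pi .
\end{equation}
(If $\eta=1$, this holds because $\underline\pi=0$.) Integrating \eqref{eq:step2} over Borel sets, and noting that $\Pi(\R^N)=1$, we get $\Pi\in\M(\underline\Pi)$. Hence, by \eqref{eq:lower}, \eqref{eq:envelopes}, and \eqref{eq:classical},
\[
\underline\ell_\pred(\tilde y)\le\int(1-\eta)\,\ell^\N_{\ba}(\tilde y)\,\Pi(\dd\ba)=(1-\eta)\,\ell_\pred(\tilde y).\qedhere
\]
\end{proof}

The remaining proofs concern Section~\ref{sec:further} only. They use the fact that, for a bounded Borel function $g\ge0$,
\begin{equation}\label{eq:vacuous}
\inf_{Q\in\Delta^{\mathrm{fa}}}\int g\,\dd Q=\inf_{\ba}g(\ba),
\qquad
\sup_{Q\in\Delta^{\mathrm{fa}}}\int g\,\dd Q=\sup_{\ba}g(\ba).
\end{equation}
Indeed, each integral lies between $\inf g$ and $\sup g$, and point masses realize every value of $g$.

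\begin{proof}[Proof of Proposition~\ref{prop:exact}]
We have $\underline\pi=\kappa\pi$ by \eqref{eq:update}, and $0\le\kappa\le1-\epsilon$ by \eqref{eq:step1}. Thus $P\in\Delta^{\mathrm{fa}}$ belongs to $\M(\underline\Pi)$ exactly when the finitely additive set function $P-\kappa\Pi$ is nonnegative. Its total mass is $1-\kappa$, so
\[
\M(\underline\Pi)=\{\kappa\Pi+(1-\kappa)Q:Q\in\Delta^{\mathrm{fa}}\}.
\]
This includes $\kappa=1$, since a nonnegative additive set function of total mass zero vanishes. By \eqref{eq:vacuous},
\[
\underline\ell_\pred(\tilde y)=(1-\eta)\Big[\kappa\,\ell_\pred(\tilde y)+(1-\kappa)\inf_{\ba}\ell^\N_{\ba}(\tilde y)\Big].
\]
If $\z(\tilde{\x})\ne0$, the infimum is $0$, as is seen by taking $\ba=t\z(\tilde{\x})$ with $t\to\infty$. If $\z(\tilde{\x})=0$, then $\ell^\N_{\ba}(\tilde y)$ does not depend on $\ba$, and so equals $\ell_\pred(\tilde y)$. This gives the two cases.

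Finally, if $h$ is constant and $P=(1-\epsilon)P^\N+\epsilon Q$, then
\[
\int\overline\ell_{\ba}(\y)\,P(\dd\ba)=(1-\eta)\Big[(1-\epsilon)Z+\epsilon\int\ell^\N_{\ba}(\y)\,Q(\dd\ba)\Big]+\eta h .
\]
Taking the supremum over $Q$ and using \eqref{eq:vacuous} yields \eqref{eq:D}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
By \eqref{eq:vacuous},
\[
D'=(1-\eta)\Big[(1-\epsilon)Z+\epsilon\inf_{\ba}\ell^\N_{\ba}(\y)\Big]>0 .
\]
The infimum is at most $Z$, so $D'\le(1-\eta)Z$. If $\Phi\ne0$, the infimum is $0$, as is seen by taking $\ba=t\ba_0$ with $\Phi\ba_0\ne0$ and $t\to\infty$; in that case $D'=(1-\epsilon)(1-\eta)Z$. Since $\overline\ell_{\ba}(\y)\ge(1-\eta)\ell^\N_{\ba}(\y)$, each of (i) and (ii) implies $\overline\pi\ge\pi$. As in \citet{source}, we conclude by multiplying this inequality by $(1-\eta)\ell^\N_{\ba}(\tilde y)+\eta u(\tilde y)\ge0$ and integrating over $\ba$.
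\end{proof}

\end{document}
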